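# THE OPTIMAL CONVERGENCE RATE FOR SOLVING $AXB=C$ OVER A BIT-LIMITED MULTI-AGENT SYSTEM

Claude

*Autonomous unpublished manuscript*

We ask how fast any distributed algorithm can compute a least squares solution $X\in\mathbb R^{p\times q}$ of $AXB=C$, when each of $n$ agents holds some rows of $A$ and some columns of $B$ and $C$. Each link carries a fixed number of bits per round, shared between its two directions. The agents have common randomness and unrestricted local computation. The network, $p$ and $q$ are fixed. The data are arbitrary integer matrices whose entries and remaining dimensions are at most $2^L$, where $3\log_2K\le L=o(\sqrt K)$ and $K$ is the number of rounds.

We prove that the optimal expected excess residual, relative to $\|C\|^2$, is $(\Gamma+o(1))/(2K\ln2)$, with $\Gamma=pq/\lambda$ if $q\le p$ and $\Gamma=p^2/\sigma$ if $q\ge(n-1)p$. Here $\lambda$ is the edge connectivity and $\sigma$ is the strength of the network. For the remaining shapes the constant is determined exactly on trees and within a factor smaller than two in general. If only the total number of point-to-point bits is limited, it is determined for all $n,p,q$. Private convex constraints with a bounded, nondegenerate intersection do not increase the leading term. Deterministic algorithms are asymptotically no better in the worst case than returning $X=0$.

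Keywords: distributed computation of matrix equation, multi-agent system, optimal convergence rate, communication complexity, stochastic algorithm

Classification: 68Q11, 68W15, 93A14

## 1. INTRODUCTION

When the data of a large problem are spread over a network, communication often limits the speed of computation. A rate counted in iterations describes this limit only if the size of the messages is controlled.

For the linear algebraic equation $Ax=c$, many distributed solvers are available, including solvers for links with finite data rates [8, 12]. There an agent holds complete equations $A_ix=c_i$. The normal equations are thus sums of small local terms, and the number of rows hardly affects the communication needed.

Matrix equations behave differently. Zeng, Liang, Hong and Chen [18] gave exponentially convergent flows for $AXB=C$ under several partitions of the data. Wang and Cheng [17] took the partition in which an agent holds rows of $A$ and columns of $B$ and $C$. They added local constraints and gradient noise of summable variance, and stated an $O(1/K)$ rate for a stochastic mirror-descent method. Under this partition, the coefficients of one scalar equation usually belong to two different agents. Both papers deal with this by exchanging real matrices with as many rows as $A$. They leave open what can be achieved when messages do not grow with the data, and whether $1/K$ is a real barrier.

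The closest answers come from communication complexity and information theory. Sketching gives errors of order $1/K$ for regression, up to word lengths and logarithms [3]. Li, Lin and Woodruff [9] determined the cost of vector regression up to logarithmic factors, for additively shared data on a star. Hadar, Liu, Polyanskiy and Shayevitz [6] found the exact risk $(1+o(1))/(2k\ln2)$ for two parties who estimate one correlation from independent samples with $k$ bits. Vector schemes appear in [7], and bounds for covariance matrices in [13]. Lower bounds for optimization over bandwidth-limited graphs were obtained in [15] for methods that communicate through sparsifiers. None of these results gives the optimal constant for worst-case data on a general network.

Our objective is to find that constant for the problem of [17]. Throughout, the network and the size of $X$ are fixed, the data are tall integer matrices, randomness is shared, and local computation is free. We make the following contributions.

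(a) We give a stochastic algorithm with error $(1+o(1))\min\{pq/\lambda,\,p^2/\sigma\}/(2K\ln2)$. It needs no statistical model, rank condition or bound on condition numbers, and it accepts the private convex constraints of Assumption 2.

(b) We prove a lower bound for all algorithms from every partition of the agents. It matches (a) on every connected network when $q\le p$ or $q\ge(n-1)p$, and on trees for all $p,q$. In the other cases a gap of at most $2-2/n$ remains. When $q\ge(n-1)p$, the answer is governed by spanning tree packing and is not determined by the minimum cut.

(c) If $K$ bits in total may be sent between arbitrary pairs of agents, we show that the optimal error is $(1+o(1))\,p\min\{q,(n-1)p\}/(2K\ln2)$ for all $n,p,q$.

(d) We show that randomness is necessary: the worst-case error of deterministic algorithms is at least $1-o(1)$.

Section 2 collects the tools. Section 3 describes the problem and the algorithm, and Section 4 states the results. Section 5 evaluates them on three networks, and Section 6 concludes. The proofs are in the Appendix.

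## 2. PRELIMINARIES

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. Entropy $H$ and mutual information $I$ are measured in nats. Constants in $O(\cdot)$ depend only on the network, $p$ and $q$.

### 2.1. Sketching and sampling

The first tool is the subspace embedding property of sign matrices.

**Lemma 1.** ([16, Theorem 4.6.1]) There is an absolute constant $c_0$ with the following property. Let $\mathcal W\subset\mathbb R^m$ be a subspace of dimension $d$, and let $0<\delta<1$, $h\ge1$ and $t\ge c_0(d+h)/\delta^2$. Let $S\in\mathbb R^{t\times m}$ have independent uniform entries $\pm t^{-1/2}$. With probability at least $1-e^{-h}$,
$$(1-\delta)\|x\|\le\|Sx\|\le(1+\delta)\|x\|\qquad\text{for all }x\in\mathcal W.$$

The second tool is a Gaussian case of the correlated sampling protocol of Braverman and Rao [2]. It transmits a noisy copy of a vector at a cost that does not depend on the dimension. A proof is included in the Appendix.

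**Lemma 2.** A sender knows $c\in\mathbb R^d$ and a receiver knows $a\in\mathbb R^d$. They share randomness and the positive numbers $\tau,\kappa,h$. The sender can generate $y\sim N(c,\tau^2I)$ and send one message of
$$\big\lceil(\kappa+2\sqrt{\kappa h}+2h)/\ln2\big\rceil$$
bits such that, if $\|c-a\|^2\le2\kappa\tau^2$, the receiver recovers $y$ with probability at least $1-3e^{-h}$.

### 2.2. Graph theory

The network is an undirected graph on $\mathcal V=\{1,\dots,n\}$, and each link $e$ has a positive integer capacity $c_e$.

**Assumption 1.** The graph is connected and $n\ge2$.

For a partition $\mathcal P$ of $\mathcal V$, let $c(\mathcal P)$ be the total capacity of the links that join different parts. The *edge connectivity* and the *strength* are
$$\lambda=\min_{|\mathcal P|=2}c(\mathcal P),\qquad\sigma=\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{|\mathcal P|-1}.$$
Since $2c(\mathcal P)\ge|\mathcal P|\lambda$, we have
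$$\sigma\le\lambda\le(2-2/n)\,\sigma.\tag{1}$$
In a tree, a partition cuts at least $|\mathcal P|-1$ links, so $\sigma=\lambda$.

We use two classical theorems [4]. If each link is replaced by $c_e$ parallel edges, any two agents are joined by $\lambda$ edge-disjoint paths (Menger). If it is replaced by $Nc_e$ parallel edges, there are $\lfloor N\sigma\rfloor$ edge-disjoint spanning trees (Tutte and Nash-Williams).

## 3. PROBLEM DESCRIPTION AND ALGORITHM DESIGN

### 3.1. Problem description

Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$ and $C\in\mathbb R^{m\times r}$. The agents seek a solution of
$$\min_{X\in\mathcal X}f(X)=\|AXB-C\|^2,\qquad\mathcal X=\bigcap_{i=1}^n\mathcal X_i.\tag{2}$$
As in [17], agent $i$ knows only $\mathcal X_i$ and the blocks $A_i\in\mathbb R^{m_i\times p}$, $B_i\in\mathbb R^{q\times r_i}$ and $C_i\in\mathbb R^{m\times r_i}$ of
$$A=\begin{bmatrix}A_1\\ \vdots\\ A_n\end{bmatrix},\qquad B=[B_1,\dots,B_n],\qquad C=[C_1,\dots,C_n].$$
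The block sizes are public and may be zero. We write $C_{ij}$ for the rows of $C_j$ that correspond to $A_i$. Let $f^*$ be the value of (2), and let $f_0$ be the unconstrained minimum of $f$. Then $f_0\le\min\{f^*,\|C\|^2\}$.

**Assumption 2.** The following hold for a public integer $L\ge1$.

(a) The entries of $A,B,C$ are integers of absolute value at most $2^L$. Moreover, $m,r\le2^L$ and $C\ne0$.

(b) Either all $\mathcal X_i=\mathbb R^{p\times q}$, or the $\mathcal X_i$ are closed and convex and $\mathcal X$ is bounded and nondegenerate. The latter means that $\mathcal X\subset\mathcal H\cap\{\|X\|\le2^L\}$ for a public affine subspace $\mathcal H$, and that $\mathcal X$ contains a ball of $\mathcal H$ of radius $2^{-L}$.

Part (a) covers fixed-point data after scaling. Part (b) allows, for example, private constraints inside a simplex.

**Definition 3.** An *algorithm* runs for a fixed number of rounds. In each round, every agent sends bit strings to its neighbours. These are arbitrary measurable functions of its data, the strings it has received, and private and shared randomness. The length of a string is determined by the round, the shared randomness and the earlier traffic on its link, so silence carries no information. At the end, agent $i$ returns $\hat X_i\in\mathcal X$. The algorithm has *error* $\epsilon$ if
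$$\mathbb Ef(\hat X_i)-f^*\le\epsilon\|C\|^2$$
for every $i$ and every instance that satisfies Assumption 2.

We consider two communication budgets.

- A *$K$-round algorithm* has $K$ rounds, in each of which link $e$ carries at most $c_e$ bits in its two directions together. The infimum of the errors of such algorithms is $\epsilon(K,L)$.
- A *$K$-bit algorithm* runs on the complete graph and sends at most $K$ bits in total. The infimum of the errors of such algorithms is $\epsilon_{\rm tot}(K,L)$.

An agent can simulate noisy gradients from its exact data. The lower bounds below therefore also cover every quantized stochastic gradient or mirror-descent method that fits these budgets.

### 3.2. Algorithm design

To *announce* a string means to pass it over every link. An announcement of $b$ bits takes $O(b)$ rounds and $O(b)$ transmitted bits. Later message lengths may depend on everything announced so far. Ties in common computations are broken by a fixed rule.

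Once all $A_i^\top A_i$ and $B_iB_i^\top$ are announced, the agents can choose common matrices $R_A,R_B$ such that the columns of
$$U=AR_A,\qquad V=B^\top R_B$$
are orthonormal bases of the ranges of $A$ and $B^\top$. Agent $i$ knows the blocks $U_i=A_iR_A$ and $V_i=B_i^\top R_B$. Every agent knows the surjective linear map $\Phi(X)=U^\top AXBV$, and
$$f(X)=f_0+\|\Phi(X)-Z^*\|^2,\qquad Z^*=U^\top CV.\tag{3}$$
The task is thus to estimate $Z^*$.

Put $u_i=\|U_i\|$. Let $(z_{jl})_l$ be an orthonormal eigenbasis of $V_j^\top V_j$, with eigenvalues $s_{jl}^2$. These quantities are known to all agents, and
$$\sum_iu_i^2\le p,\qquad\sum_{j,l}s_{jl}^2\le q.\tag{4}$$

The algorithm uses its *unicast mode*, with $\Lambda=\lambda$, if $pq/\lambda\le p^2/\sigma$. Otherwise it uses its *broadcast mode*, with $\Lambda=\sigma$. For a sufficiently large constant $c_1$, set
$$\delta=(L^2/K)^{1/3},\qquad t=\lceil c_0(p+nq+L)/\delta^2\rceil,\qquad\kappa=(1-c_1\delta)\Lambda K\ln2.$$
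Every use of Lemma 2 has $h=L$ and fresh randomness.

---

**Algorithm DGC** Distributed Gaussian Coding for Solving $AXB=C$

**1: Announcements.** Draw shared matrices $S_i\in\mathbb R^{t\times m_i}$ as in Lemma 1. Agent $j$ announces $A_j^\top A_j$, $B_jB_j^\top$, $\|C_j\|^2$, $\sqrt t\,S_jA_j$, and $\sqrt t\,S_iC_{ij}B_j^\top$ for all $i$. All entries are integers.

**2: Rough solution.** Every agent computes
$$Z^0\in\arg\min_Z\sum_i\Big\|S_i\Big(U_iZ-\sum_jC_{ij}V_j\Big)\Big\|^2.$$

**3: Refinement.**

*Unicast mode.* For each $(i,j,l)$, agent $j$ knows $c_{ijl}=C_{ij}V_jz_{jl}$ and agent $i$ knows $a_{ijl}=s_{jl}^2U_iZ^0z_{jl}$. All agents compute
$$d_{ijl}=\frac{\|S_i(c_{ijl}-a_{ijl})\|}{1-\delta},\qquad\kappa_{ijl}=\frac{u_i^2s_{jl}^2}{pq}\,\kappa.\tag{5}$$
If one of these numbers is zero, put $y_{ijl}=a_{ijl}$. Otherwise agent $j$ conveys $y_{ijl}\sim N(c_{ijl},\tau_{ijl}^2I)$ to agent $i$ by Lemma 2, with parameters $\kappa_{ijl}$ and $\tau_{ijl}^2=d_{ijl}^2/(2\kappa_{ijl})$. Agent $i$ forms
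$$Z_i=\sum_{j,l}U_i^\top y_{ijl}z_{jl}^\top.\tag{6}$$

*Broadcast mode.* Put $\tau^2=p/(2\kappa)$. Agent $i$ conveys $W_i\sim N(U_i,\tau^2I)$ to all agents by Lemma 2, with $a=0$ and parameter $1+\kappa u_i^2/p$. Let $W$ be the matrix with row blocks $W_i$. Agent $i$ forms
$$Z_i=Z^0/n+W^\top C_iV_i-W_i^\top U_iZ^0.\tag{7}$$

**4: Aggregation.** Agent $i$ clips the entries of $Z_i$ to $[-2^{3L},2^{3L}]$, rounds them to multiples of $2^{-L}$ and announces them. Let $\tilde Z$ be the projection of the sum onto the ball $\{\|Z\|\le\|C\|\}$.

**5: Output.** Without constraints, return a solution of $\Phi(X)=\tilde Z$. With constraints, return the point found by the procedure of Lemma 11 in the Appendix.

---

Two comments explain the design.

(a) Only Step 3 contributes to the leading term. Unicast messages travel along edge-disjoint paths, and broadcast messages along edge-disjoint spanning trees.

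(b) In the unicast mode, all $n^2$ pairs of agents share one budget. By (4), the allocation (5) does not exceed it. The allocation gives every block of the residual the same relative accuracy, which is why the number of agents does not enter the leading term.

## 4. MAIN RESULTS

Define
$$\Gamma_-=\max_{|\mathcal P|\ge2}\frac{p\min\{q,(|\mathcal P|-1)p\}}{c(\mathcal P)},\qquad\Gamma_+=\min\Big\{\frac{pq}\lambda,\frac{p^2}\sigma\Big\}.$$

We begin with the guarantee for Algorithm DGC.

**Theorem 4.** Let Assumptions 1 and 2 hold. There is a constant $K_0$, depending only on the network, $p$ and $q$, such that Algorithm DGC is a $K$-round algorithm whenever $K\ge K_0L^2$. All agents then return the same $\hat X\in\mathcal X$, and
$$\mathbb Ef(\hat X)-f^*\le\Big(1+O\big((L^2/K)^{1/3}\big)\Big)\frac{\Gamma_+}{2K\ln2}\,f_0+O(2^{-L})\|C\|^2.\tag{8}$$

The main term is proportional to the optimal residual $f_0$, so (8) is stronger than Definition 3 requires. Next we give the converse.

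**Theorem 5.** Let $\mathcal P$ be a partition of the agents into $s+1\ge2$ parts, and let $k$ be a positive integer with $k^2\le2^L$. Suppose that an algorithm never sends more than $k$ bits in total between different parts, and has error $\epsilon$ on the unconstrained instances. Then
$$\epsilon\ge\big(1-O(k^{-1/4})\big)\frac{p\min\{q,sp\}}{2k\ln2}.\tag{9}$$

Together, the two theorems give the main result.

**Theorem 6.** Fix $p$, $q$ and a network that satisfies Assumption 1. Let $K\to\infty$ with $3\log_2K\le L=o(\sqrt K)$.

(a) We have
$$\frac{\Gamma_--o(1)}{2K\ln2}\le\epsilon(K,L)\le\frac{\Gamma_++o(1)}{2K\ln2},\qquad\Gamma_+\le\Big(2-\frac2n\Big)\Gamma_-.$$

(b) The constant is exact in the following cases:
$$\lim_{K\to\infty}(2K\ln2)\,\epsilon(K,L)=\begin{cases}pq/\lambda&\text{if }q\le p,\\ p^2/\sigma&\text{if }q\ge(n-1)p,\\ p\min\{p,q\}/\lambda&\text{if }\sigma=\lambda,\text{ in particular on trees.}\end{cases}$$

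(c) For all $n\ge2$, $p$ and $q$,
$$\lim_{K\to\infty}(2K\ln2)\,\epsilon_{\rm tot}(K,L)=p\min\{q,(n-1)p\}.$$

*Proof.* The upper bound in (a) follows from (8), because $f_0\le\|C\|^2$ and $2^{-L}\le K^{-3}$. The lower bound follows from Theorem 5 with $k=c(\mathcal P)K$.

A minimum cut gives $\Gamma_-\ge p\min\{p,q\}/\lambda$. This equals $\Gamma_+$ if $q\le p$ or $\sigma=\lambda$. If $q>p$, it equals $p^2/\lambda$, and (1) gives the ratio in (a). If $q\ge(n-1)p$, a partition attaining the strength gives $\Gamma_-\ge p^2/\sigma\ge\Gamma_+$. This proves (a) and (b).

For the lower bound in (c), apply Theorem 5 to the partition into single agents, with $k=K$. The upper bound is obtained at the end of the proof of Theorem 4. □

Finally, the randomness of the algorithm cannot be removed.

**Theorem 7.** Under Assumption 1, the error of a deterministic $K$-round algorithm on the unconstrained instances is at least $1-5\sqrt{(\lambda K+2)/2^L}$. For $L\ge3\log_2K$, this is $1-O(1/K)$.

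On these instances, returning $X=0$ has error $1$.

**Remark 8.** These results concern data that are too tall to be transmitted in $K$ rounds. The instances behind Theorem 5 have $k^2$ rows. They have $B=I$, and the condition number of $A$ is close to one, so the $1/K$ barrier is not caused by ill-conditioning. The upper bound counts communication only, since the decoder of Lemma 2 inspects exponentially many points.

## 5. EXAMPLE

Consider ten agents and links of unit capacity. The table gives the limit of $(2K\ln2)\,\epsilon(K,L)$ from Theorem 6, or the interval $[\Gamma_-,\Gamma_+]$ where the two bounds differ. The size $2\times10$ is that of the unknown in the example of [17].

| Network | $\lambda$ | $\sigma$ | $X$ is $2\times2$ | $X$ is $2\times10$ | $X$ is $2\times q$, $q\ge18$ |
|---|---|---|---|---|---|
| Path | $1$ | $1$ | $4$ | $4$ | $4$ |
| Ring | $2$ | $10/9$ | $2$ | $[10/3,\,18/5]$ | $18/5$ |
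| Complete | $9$ | $5$ | $4/9$ | $[4/7,\,4/5]$ | $4/5$ |

Closing the path into a ring doubles the minimum cut. This halves the optimal error for a square unknown, but reduces it by only ten percent when $q\ge18$.

## 6. CONCLUSION

For tall data and links of fixed capacity, the optimal worst-case rate for the distributed least squares problem $AXB=C$ is of order $1/K$, and only stochastic algorithms attain it. The constant is given by the edge connectivity when $q\le p$ and by the strength when $q\ge(n-1)p$. Under a total bit budget it is known for all dimensions. Two questions remain open: the exact constant on general networks when $p<q<(n-1)p$, and whether the optimal constants can be reached in polynomial time.

## APPENDIX

### Proof of Theorem 5

We need two lemmas. The first is a local form of the strong data processing inequality used in [6], and we prove it directly. A related bound for estimating a Gaussian inner product across a cut appears in [19, Lemma S15].

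**Lemma 9.** Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $\Pi$ take finitely many values, and suppose that $x$ and $y$ are also independent given $\Pi$. With $\bar y=\mathbb E[y\mid\Pi]$,
$$\mathbb E\langle x,\bar y\rangle^2\le2I(x;\Pi)+2I(y;\Pi).$$

*Proof.* Let $\Sigma_x,\Sigma_y$ be the covariance matrices given $\Pi$. They are positive definite, since the conditional laws have densities. Conditional independence gives
$$\mathbb E[\langle x,y\rangle^2\mid\Pi]-\mathbb E[\langle x,\bar y\rangle^2\mid\Pi]=\operatorname{tr}\big(\mathbb E[xx^\top\mid\Pi]\,\Sigma_y\big)\ge\operatorname{tr}(\Sigma_x\Sigma_y).$$
The eigenvalues of $\Sigma_x\Sigma_y$ are positive, and $v\ge1+\ln v$ for $v>0$. Hence
$$\operatorname{tr}(\Sigma_x\Sigma_y)\ge m+\ln\det\Sigma_x+\ln\det\Sigma_y.$$
A Gaussian law maximizes differential entropy for a given covariance, so $\mathbb E\ln\det\Sigma_x\ge-2I(x;\Pi)$. The same holds for $y$. Taking expectations and using $\mathbb E\langle x,y\rangle^2=m$ completes the proof. □

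Write $\mathcal P=\{\mathcal V_0,\dots,\mathcal V_s\}$. Bounding each cut around a part separately would charge every bit to both its sender and its receiver. The next lemma charges it only once. It plays the role that the partition bound plays for multicast [10].

**Lemma 10.** Consider a deterministic algorithm that sends at most $k$ bits between different parts. Suppose that the data in $\mathcal V_l$ are a function of $\xi_l$, where $\xi_0,\dots,\xi_s$ are independent. Let $\Pi_l$ be the list of messages that enter or leave $\mathcal V_l$. Then $\xi_l$ is independent of $(\xi_j)_{j\ne l}$ given $\Pi_l$, and
$$\sum_{l=1}^s\big[I(\xi_0;\Pi_l)+I(\xi_l;\Pi_l)\big]\le k\ln2.\tag{10}$$

*Proof.* List the messages between different parts as $\Pi=(M_1,M_2,\dots)$, ordered by round and then by directed link. Include empty messages, so that the part $l(\nu)$ receiving $M_\nu$ is fixed.

A message leaving $\mathcal V_l$ is a function of $\xi_l$ and the earlier entries of $\Pi_l$. A message entering $\mathcal V_l$ is a function of $(\xi_j)_{j\ne l}$ and those entries. Prescribing $\Pi_l$ therefore imposes one condition on $\xi_l$ and a separate condition on the other inputs. This gives the stated conditional independence. In the same way, $\xi_0,\dots,\xi_s$ are independent given any initial segment $M_{<\nu}$.

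Given $\xi_l$, the concatenation of the bits entering $\mathcal V_l$ determines $\Pi_l$. The possible concatenations form a prefix-free set, because the length of each message is determined by earlier traffic on its link. So $H(\Pi_l\mid\xi_l)$ is at most $\ln2$ times the expected number of entering bits.

For $l\ge1$, independence gives $I(\xi_0;\Pi_l\mid\xi_l)\ge I(\xi_0;\Pi_l)$. Consequently,
$$k\ln2\ge\sum_{l=0}^sH(\Pi_l\mid\xi_l)\ge\sum_{l=1}^sI(\xi_0;\Pi_l)+\sum_{l=0}^sH(\Pi_l\mid\xi_0,\xi_l).\tag{11}$$

Expand each entropy in the last sum by the chain rule. Keep only the entering messages, and condition on all earlier entries of $\Pi$. This gives
$$\sum_{l=0}^sH(\Pi_l\mid\xi_0,\xi_l)\ge\sum_\nu H(M_\nu\mid M_{<\nu},\xi_0,\xi_{l(\nu)})=\sum_\nu H(M_\nu\mid M_{<\nu},\xi_0)=H(\Pi\mid\xi_0).$$
The middle equality holds because $M_\nu$ is a function of $M_{<\nu}$ and the input of a part other than $l(\nu)$, and the inputs are independent given $M_{<\nu}$.

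Finally, independence of the inputs yields
$$H(\Pi\mid\xi_0)\ge I(\xi_1,\dots,\xi_s;\Pi\mid\xi_0)\ge\sum_{l=1}^sI(\xi_l;\Pi)\ge\sum_{l=1}^sI(\xi_l;\Pi_l).$$
Substitution in (11) proves (10). □

We now prove the theorem, and may assume that $k$ is large. As in [6], we shift the correlation by common randomness and use a Bayesian Cramér–Rao argument [5].

*Step 1: the instances.* Put $q'=\min\{q,sp\}$, and choose integers $0\le q_l\le p$ with $\sum_{l=1}^sq_l=q'$. Let $m=k^2$ and $\rho=k^{-1/4}$. For $\Theta\in\mathbb R^{p\times q'}$ with $\|\Theta\|_{\rm op}<\rho$, let $D=[D_0,D_1,\dots,D_s]$ have $m$ independent centred Gaussian rows with covariance
$$\Sigma_\Theta=\begin{bmatrix}I_p&\Theta\\ \Theta^\top&I_{q'}\end{bmatrix}.$$
Here $D_0$ has $p$ columns and $D_l$ has $q_l$ columns. Obtain $\tilde D$ by rounding the entries of $kD$ to the nearest integers in $[-k^2,k^2]$.

Take $B=I_q$. One agent of $\mathcal V_0$ holds all of $A=\tilde D_0$. For $l\ge1$, one agent of $\mathcal V_l$ holds $q_l$ columns of $B$, and its block of $C$ is $\tilde D_l$. The holder of $A$ gets the other $q-q'$ columns of $B$, and $C$ is zero there. These data satisfy Assumption 2 whenever $C\ne0$.

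Take the $q'$ columns of the output of the holder of $A$ that correspond to $\Theta$. Let $T$ be their projection onto the convex set $\{\|\cdot\|_{\rm op}\le1\}$. The projection does not increase the distance to $\Theta$. Put $\mathcal R(\Theta)=\mathbb E_\Theta\|T-\Theta\|^2$.

*Step 2: a small error makes $T$ a good estimator.* Let $\hat\Sigma=\tilde D^\top\tilde D/(k^2m)$. Its entries have variance $O(1/m)$ and bias $O(1/k)$. Thus $\mathbb E\|\hat\Sigma-\Sigma_\Theta\|^2=O(k^{-2})$, uniformly in $\Theta$. The event $\mathcal G=\{\|\hat\Sigma-\Sigma_\Theta\|\le\rho\}$ therefore fails with probability $O(k^{-3/2})$.

On $\mathcal G$ we have $0<\|C\|^2\le(1+\rho)k^2mq'$. The minimizer $X^*=(A^\top A)^{-1}A^\top C$ satisfies
$$f(X)-f^*\ge(1-\rho)k^2m\|X-X^*\|^2,$$
and its $q'$ relevant columns are within $O(\|\hat\Sigma-\Sigma_\Theta\|)$ of $\Theta$. Outside $\mathcal G$, the distance $\|T-\Theta\|$ is bounded. The error guarantee and Minkowski's inequality now give
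$$\sqrt{\mathcal R(\Theta)}\le(1+O(\rho))\sqrt{\epsilon q'}+O(k^{-3/4}).\tag{12}$$

*Step 3: the mean of $T$ moves slowly.* The function $g(\Theta)=\mathbb E_\Theta T$ is smooth, since $T$ is bounded and $D$ is a nondegenerate Gaussian. Fix $\Theta$ and write
$$D=\sqrt{1-\rho}\,\Xi+\Omega.$$
Here $\Xi=[\xi_0,\dots,\xi_s]$ has independent standard Gaussian entries. The matrix $\Omega$ is independent of $\Xi$, and has independent Gaussian rows with covariance $\Sigma_\Theta-(1-\rho)I\succeq0$. Denote the columns of $\xi_0$ by $x_a$, and those of $[\xi_1,\dots,\xi_s]$ by $y_b$.

If the row covariance of $\Xi$ is changed to $\Sigma_\Delta$ and the law of $\Omega$ is kept, the row covariance of $D$ becomes $\Sigma_{\Theta+(1-\rho)\Delta}$. At $\Delta=0$, the derivative of the log-density of $\Xi$ with respect to $\Delta_{ab}$ is $\langle x_a,y_b\rangle$, which has mean zero. Hence
$$(1-\rho)\operatorname{div}g(\Theta)=\sum_{a,b}\mathbb E\big[(T_{ab}-\Theta_{ab})\langle x_a,y_b\rangle\big].\tag{13}$$

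Condition on $\Omega$ and on all the randomness of the algorithm. Lemma 10 then applies. Suppose that $y_b$ is a column of $\xi_l$. Both $T$ and $x_a$ are functions of $\Pi_l$ and $(\xi_j)_{j\ne l}$. By the conditional independence in Lemma 10, we may replace $y_b$ in (13) by $\bar y_b=\mathbb E[y_b\mid\Pi_l]$.

Apply Lemma 9 to each pair $x_a,y_b$. Mutual information is superadditive over independent columns, so
$$\sum_{a,b}\mathbb E\langle x_a,\bar y_b\rangle^2\le2\sum_{l=1}^s\big[q_lI(\xi_0;\Pi_l)+pI(\xi_l;\Pi_l)\big]\le2pk\ln2.$$
The last step uses $q_l\le p$ and (10). We remove the conditioning and apply the Cauchy–Schwarz inequality in (13) to obtain
$$\operatorname{div}g(\Theta)\le\frac{\sqrt{2pk\ln2}}{1-\rho}\sqrt{\mathcal R(\Theta)}.\tag{14}$$

*Step 4: averaging over $\Theta$.* Fix a smooth function $\varphi$ with compact support in $\{\|\Theta\|_{\rm op}<1\}$ and $\int\varphi^2=1$. The density $\pi(\Theta)=\rho^{-pq'}\varphi(\Theta/\rho)^2$ satisfies $\int\|\nabla\pi\|^2/\pi=O(\rho^{-2})$.

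Put $\bar{\mathcal R}=\int\pi\mathcal R$, and note that $\|g(\Theta)-\Theta\|^2\le\mathcal R(\Theta)$. Integration by parts, (14) and the Cauchy–Schwarz inequality give
$$pq'=\int\pi\operatorname{div}g+\int\langle g(\Theta)-\Theta,\nabla\pi\rangle\le\sqrt{\bar{\mathcal R}}\,\Big(\frac{\sqrt{2pk\ln2}}{1-\rho}+O(\rho^{-1})\Big).$$
Since $\rho=k^{-1/4}$, it follows that
$$\sqrt{\bar{\mathcal R}}\ge(1-O(\rho))\,q'\sqrt{\frac p{2k\ln2}}.$$
Comparison with (12) proves (9). □

### Proof of Lemma 2

The shared randomness is a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)^2$. Its points $(y,v,w)$ carry independent uniform labels of $\ell$ bits, where $\ell$ is the stated message length. Let $P$ and $Q$ be the densities of $N(c,\tau^2I)$ and $N(a,\tau^2I)$.

Among the points with $v<P(y)$, the sender selects the one with the least $w$ and sends its label. The selected $y$ has density $P$, and the selected $w$ is exponential with mean one.

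Put $\kappa'=\kappa+2\sqrt{\kappa h}$. The receiver searches the region $\{v<e^{\kappa'}Q(y),\ w\le h\}$ for a point with that label. It returns the $y$ of this point if there is exactly one, and zero otherwise. It can fail in three ways.

- The selected point has $w>h$. This has probability $e^{-h}$.
- The selected point has $\ln(P(y)/Q(y))>\kappa'$. This logarithm is Gaussian with mean $\mu=\|c-a\|^2/(2\tau^2)\le\kappa$ and variance $2\mu$, so the probability is at most $e^{-h}$.
- Another point of the region has the same label. The region has volume $he^{\kappa'}$, and labels are independent of positions. The probability is at most $2^{-\ell}he^{\kappa'}\le he^{-2h}\le e^{-h}$. □

### Proof of Theorem 4

We first treat the constraints. The procedure is a discrete cutting-plane method, in the spirit of [1, 14].

**Lemma 11.** Let Assumptions 1 and 2 hold with constraints present. Suppose that all agents know $\Phi$ and a matrix $\tilde Z$ with $\|\tilde Z\|\le\|C\|$. By announcing $O(L^2)$ bits, they can find a common $\hat X\in\mathcal X$ with
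$$f(\hat X)-f^*\le\|\tilde Z-Z^*\|^2+2^{-L}.$$

*Proof.* Put $\tilde f(X)=\|\Phi(X)-\tilde Z\|^2$. Let $X'$ and $X^*$ minimize $\tilde f$ and $f$ over $\mathcal X$, and put $E=\Phi(X')-\Phi(X^*)$. The point $\Phi(X')$ is the projection of $\tilde Z$ onto the convex set $\Phi(\mathcal X)$. Hence
$$\|\Phi(X)-\Phi(X')\|^2\le\tilde f(X)-\tilde f(X')\qquad\text{for all }X\in\mathcal X.\tag{15}$$
By (3) and (15),
$$f(X')-f^*=\tilde f(X')-\tilde f(X^*)+2\langle E,\tilde Z-Z^*\rangle\le-\|E\|^2+2\langle E,\tilde Z-Z^*\rangle\le\|\tilde Z-Z^*\|^2.$$

Both $f$ and $\tilde f$ are at most $2^{O(L)}$ on $\mathcal X$. By (3) and (15), any $\hat X\in\mathcal X$ with $\tilde f(\hat X)\le\tilde f(X')+\zeta$ and $\zeta\le1$ has $f(\hat X)\le f(X')+2^{O(L)}\sqrt\zeta$. So it suffices to find such a point for a suitable $\zeta=2^{-O(L)}$.

Shrink the ball of Assumption 2(b) towards $X'$ by a factor $\theta\in(0,1)$. The result is a ball of $\mathcal H$ of radius $\theta2^{-L}$ inside $\mathcal X$. By convexity, $\tilde f\le\tilde f(X')+\theta2^{O(L)}$ on it. A sufficiently fine public net $F$ of $\mathcal H\cap\{\|X\|\le2^L\}$, with $\ln|F|=O(L)$, therefore contains a point $X''\in\mathcal X$ with $\tilde f(X'')\le\tilde f(X')+\zeta$.

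The agents repeat the following step until $F$ is empty. They compute a centerpoint $X$ of $F$, that is, a point such that every closed half-space containing it contains at least $|F|/(pq+1)$ points of $F$ [11]. Each agent announces whether $X\in\mathcal X_i$.

- If all agents say yes, they record $X$ and delete the points at which $\tilde f\ge\tilde f(X)$. By convexity, this region includes a closed half-space containing $X$.
- Otherwise, the first objecting agent $i$ chooses a closed half-space that contains $X$ and misses $\mathcal X_i$. It announces which points of $F$ lie in it, and these are deleted. Half-spaces cut out at most $(|F|+1)^{pq+1}$ subsets of $F$ [11], so this takes $O(L)$ bits.

Each step deletes at least a fraction $1/(pq+1)$ of the points, so there are $O(L)$ steps. The point $X''$ can only be deleted in a step of the first kind. Thus the recorded point with the least value of $\tilde f$ is as required. □

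*Number of rounds.* Step 1 announces $O(t)$ integers of $O(L)$ bits each. Steps 4 and 5 announce $O(L^2)$ bits. Together these take $O(L^2/\delta^2)=O(\delta K)$ rounds.

Step 3 has $O(1)$ messages, whose lengths are determined by the announcements. By (4) and Lemma 2, their total length is
$$\ell\le\kappa/\ln2+O(\sqrt{KL}+L)=\kappa/\ln2+O(\delta K).$$
We send the messages one after another. A unicast message is split evenly over $\lambda$ edge-disjoint paths and pipelined.

For broadcast messages, group the rounds in blocks of $N=(n-1)!$, so that $N\sigma$ is an integer. A message is split evenly over $N\sigma$ spanning trees that are edge-disjoint in the graph with $Nc_e$ copies of each link. It is then pipelined away from its sender, one bit per tree edge in each block.

In both modes, Step 3 takes $\ell/\Lambda+O(1)$ rounds. The total is $(1-c_1\delta)K+O(\delta K)$, with a constant that does not depend on $c_1$. This is at most $K$ for large $c_1$. We then choose $K_0$ so that $\delta$ and $c_1\delta$ are at most $1/2$ and $\kappa\ge1$.

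*The rough solution.* Let $\mathcal W_i$ be spanned by the columns of $A_i$ and of all $C_{ij}B_j^\top$. Its dimension is at most $p+nq$. With probability at least $1-ne^{-L}$, the conclusion of Lemma 1 holds for every pair $S_i,\mathcal W_i$. Condition on such sketches, and put $\gamma=(1+\delta)/(1-\delta)$.

For every $Z$, the columns of $U_iZ-\sum_jC_{ij}V_j$ lie in $\mathcal W_i$. Hence $\|UZ^0-CV\|\le\gamma\|UZ^*-CV\|$. The residual $R=C-UZ^0V^\top$ therefore satisfies
$$\|R\|^2=\|CV-UZ^0\|^2+\|C(I-VV^\top)\|^2\le\gamma^2f_0.\tag{16}$$

Let $Z_i'$ be the value of (6) or (7) when the vectors generated by the senders are used in place of the decoded ones. Put $Z'=\sum_iZ_i'$.

*Unicast mode.* Let $R_{ij}=C_{ij}-U_iZ^0V_j^\top$ be the blocks of $R$. We have $c_{ijl}-a_{ijl}=R_{ij}V_jz_{jl}\in\mathcal W_i$, and therefore
$$\|c_{ijl}-a_{ijl}\|\le d_{ijl}\le\gamma\|R_{ij}V_jz_{jl}\|.$$
The first inequality is the hypothesis of Lemma 2.

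Also, $Z^*=\sum_{i,j,l}U_i^\top c_{ijl}z_{jl}^\top$. A triple for which nothing is sent has $U_i=0$ or $c_{ijl}=a_{ijl}$, and contributes no error. The other triples contribute independent centred errors. Summing over them,
$$\mathbb E\|Z'-Z^*\|^2=\sum u_i^2\tau_{ijl}^2\le\frac{\gamma^2pq}{2\kappa}\sum\frac{\|R_{ij}V_jz_{jl}\|^2}{s_{jl}^2}\le\frac{\gamma^2pq}{2\kappa}\|R\|^2.\tag{17}$$
The last inequality holds because, for each $j$, the vectors $V_jz_{jl}/s_{jl}$ with $s_{jl}\ne0$ are orthonormal.

*Broadcast mode.* The hypothesis of Lemma 2 holds since $\|U_i\|^2=2(\kappa u_i^2/p)\tau^2$. Write $W=U+\tau G$, where $G$ has independent standard Gaussian entries. Summing (7) gives
$$Z'=Z^0+W^\top(CV-UZ^0)=Z^*+\tau G^\top RV.$$
The matrix $G$ has at most $p$ columns, so
$$\mathbb E\|Z'-Z^*\|^2\le\tau^2p\|RV\|^2\le\frac{p^2}{2\kappa}\|R\|^2.\tag{18}$$

By (16)–(18) and the choice of $\kappa$, in either mode
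$$\mathbb E\|Z'-Z^*\|^2\le(1+O(\delta))\frac{\Gamma_+}{2K\ln2}f_0.\tag{19}$$

*Failures and rounding.* By (16), $\|Z^0\|=O(\|C\|)$. It follows from (6), (7) and (17) that $\mathbb E\|Z_i'\|^2=O(\|C\|^2)$. Since $\|C\|\le2^{2L}$, Markov's inequality shows that some $Z_i'$ has an entry outside the clipping range with probability $O(2^{-2L})$.

Thus, except on an event of probability $O(2^{-L})$, the sketches are good, all messages are decoded correctly, and nothing is clipped. In that case
$$\|\tilde Z-Z^*\|\le\|Z'-Z^*\|+O(2^{-L}),$$
because $Z^*$ lies in the ball of Step 4. On the exceptional event, $\|\tilde Z-Z^*\|\le2\|C\|$.

Since $\|C\|\ge1$, the unconditional mean $\mathbb E\|\tilde Z-Z^*\|^2$ exceeds the right side of (19) by at most $O(2^{-L})\|C\|^2$. Now (8) follows from (3) without constraints, and from Lemma 11 with constraints.

*The total budget.* On the complete graph, the announcements use $O(\delta K)$ bits. Step 3 uses at most $\ell$ bits in the unicast mode and $(n-1)\ell$ bits in the broadcast mode. Taking $\Lambda=1$ or $\Lambda=1/(n-1)$, respectively, therefore gives a $K$-bit algorithm. With the better of the two modes, the same analysis proves (8) with $\min\{pq,(n-1)p^2\}$ in place of $\Gamma_+$. This is the upper bound in Theorem 6(c). □

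### Proof of Theorem 7

Let $m=2^L$ and $k=\lambda K$, and fix a minimum cut. An agent on one side holds $A=[a,0,\dots,0]$. An agent on the other side holds $B=e_1\in\mathbb R^{q\times1}$ and $C=c$. Here $a,c\in\{\pm1\}^m$. Then
$$f(X)-f^*=\big(X_{11}-\langle a,c\rangle/m\big)^2\|C\|^2.$$

There are at most $2^k$ transcripts across the cut, and each is produced by a product set of pairs $(a,c)$. One such set $\mathcal S\times\mathcal T$ has uniform measure at least $2^{-k}$. Both of its factors then have measure at least $2^{-k}$.

Put $v=\sqrt{m(k+2)(\ln2)/2}$, and let $a$ be uniform. By the bounded differences inequality, the Hamming distance from $a$ to $\mathcal T$ deviates from its mean by $v$ or more in a given direction with probability at most $e^{-2v^2/m}=2^{-k-2}$. This distance is zero with probability at least $2^{-k}$, so its mean is less than $v$. It therefore exceeds $2v$ with probability at most $2^{-k-2}$. The same holds for the distance from $-a$ to $\mathcal T$.

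Consequently there are $a\in\mathcal S$ and $c,c'\in\mathcal T$ with
$$\langle a,c\rangle/m\ge1-4v/m,\qquad\langle a,c'\rangle/m\le-(1-4v/m).$$
The holder of $a$ returns the same matrix on the inputs $(a,c)$ and $(a,c')$. If $4v\le m$, its error on one of them is at least
$$(1-4v/m)^2\ge1-8v/m\ge1-5\sqrt{(k+2)/m}.$$
If $4v>m$, the claimed bound is negative and holds trivially. □
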